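# Exact Compression under Neighbor Sampling Has No Computable Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact compression replaces a Graph Neural Network (GNN) learning problem by a smaller one that gives every GNN the same loss. We ask how well this can be done when training samples neighbors, as GraphSAGE does. For three or more layers and any sample size of at least two, we show that it is undecidable whether a problem compresses to constant size or must keep a constant fraction of its size. This holds for a fixed ReLU architecture and a fixed set of input colors. Three layers is the threshold: with two, one can compute a compression of size polynomial in the optimum, although no algorithm achieves a subquadratic bound.

## 1 Introduction

Training a GNN on a large graph can take more memory than an accelerator offers. One remedy is *neighbor sampling*, in which each node aggregates over a few random neighbors in each layer [6]. Another is *compression*, in which training runs on a smaller graph.

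Bollen, Steegmans, Van den Bussche and Vansummeren [3] gave compression a formal guarantee. They call two learning problems equivalent if every GNN in the hypothesis space has the same loss on both, and they obtain equivalent problems by collapsing color refinement classes. They also observe that sampling limits how many equal neighbors a GNN can count. This motivates their *graded* reducts, which cap edge multiplicities and can be much smaller. Their theorems concern the loss without sampling. A natural next step is to find small problems that are equivalent for the sampled training process itself.

Other lossless reductions concern deterministic training [15], inference [4] and convex risk minimization [18]. Condensation methods match distributions of computation trees approximately [5, 9], and Alimohammadi et al. [1] approximate sampled training by training on small subgraphs. We know of no earlier bound on exact compression under sampling. Our results are as follows.

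(1.) We characterize equivalence under sampling, and observe that neither graded nor ungraded reducts preserve it. (Section 3.1.)

(2.) For three or more layers, we prove the largest possible gap, up to a constant factor. There is a constant $C$ such that every exact compression algorithm, whatever its running time, keeps a $1/C$ fraction of arbitrarily large problems whose optimum is at most $C$. (Section 4.1.)

(3.) For two layers, size polynomial in the optimum is attainable, but subquadratic size is not. No algorithm approximates the least number of training nodes. If size is measured in bits, a nearly quadratic gap is still NP-hard. (Section 4.2.)

We reduce from Hilbert's tenth problem, as has been done for query containment under bag semantics [8], homomorphism density inequalities [7] and integer tensor rank [14]. Closest to our argument is the recent undecidability of the truncated moment problem on integer lattices [19]. That problem asks whether given moments have any representation. In compression the input is already a representation, and the difficulty is to make the *size* of the best one depend sharply on an equation.

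Section 2 gives the definitions, Section 3 the tools and Section 4 the bounds. All proofs are in the Appendix.

## 2 Preliminaries

**Background.** We write $\{\!\{\dots\}\!\}$ for multisets, and $\mathbb N$ includes $0$. The Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [10] states that for every recursively enumerable $Z\subseteq\mathbb N^k$ there is an integer polynomial $f$ such that $w\in Z$ if and only if $f(w,x)=0$ for some tuple $x$ over $\mathbb N$. By squaring we may assume $f\ge0$. We fix a recursively enumerable, undecidable set $U\subseteq\mathbb N$.

**Graphs.** A graph $G$ is a finite directed multigraph in which each node $v$ has a color $G(v)\in\mathbb R$. An edge of multiplicity $m$ consists of $m$ *copies*, and $\deg v$ counts the copies entering $v$. A *leaf* has no incoming edges. As in [3], the *size* of $G$ is its number of nodes plus its number of edges, ignoring multiplicities.

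**Graph Neural Networks.** A $d$-layer GNN starts with the state $G(v)$ at each node. Each layer applies a function Agg to the multiset of states of the in-neighbors. It then applies a function Comb to the result and the node's own state. Final states lie in $\mathbb R^q$.

**Neighbor sampling.** Fix a *fan-out* $c\ge2$. In layer $l$, node $v$ draws $\min(c,\deg v)$ of its incoming edge copies, uniformly and without replacement. It aggregates over the multiset $D_l(v)$ of their sources. Draws for different pairs $(l,v)$ are independent. This is the layerwise procedure of [6], as described in [3, Section 3.4]. Constants below may depend on $c$ and $d$.

**Learning problems.** A *learning problem* $\mathcal P=(G,T,\mathrm{Loss},\mathcal S)$ consists of a graph, a set $T$ of training nodes, a function $\mathrm{Loss}\colon T\times\mathbb R^q\to\mathbb R_{\ge0}$, and a set $\mathcal S$ of $d$-layer GNNs. Its size $|\mathcal P|$ is that of $G$.

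**Definition 2.1.** Two problems with the same $\mathcal S$ are *equivalent* if every $L\in\mathcal S$ has the same expected sampled loss $\sum_{v\in T}\mathbb E\,\mathrm{Loss}(v,L(G)(v))$ on both. We write $\mathrm{opt}(\mathcal P)$ for the least size of a problem equivalent to $\mathcal P$.

Fix an unbounded function $\ell\colon\mathbb R^q\to\mathbb R_{\ge0}$, such as squared error or cross-entropy against a fixed label. A problem is *weighted* if its colors are integers and $\mathrm{Loss}(v,y)=\lambda_v\ell(y)$ with rational $\lambda_v>0$. The inputs to our algorithmic questions are weighted problems.

**Discussion.** Definition 2.1 differs from that of [3] in taking expectations and in requiring losses to be nonnegative. An equivalent problem may use any graph, any colors and any nonnegative losses. It need not be a quotient or a subgraph of the input. We study the following question.

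> *Can an algorithm compress every problem into an equivalent one whose size is bounded in terms of the optimum?*

## 3 Methodology

We first identify what equivalence preserves. We then show that sampling without replacement lets this information express integer arithmetic. Finally, we turn approximate compressions into exact ones.

### 3.1 Profiles

The *view* of a node is the sampled analogue of its refined color:
$$\tau^0(v)=G(v),\qquad \tau^l(v)=\big(\tau^{l-1}(v),\ \{\!\{\tau^{l-1}(u)\mid u\in D_l(v)\}\!\}\big).$$
By induction, a GNN's output at $v$ is a function of $\tau^d(v)$. Let $\pi_v$ be the law of $\tau^d(v)$, regarded as a vector. The *profile* of a weighted problem is $M=\sum_{v\in T}\lambda_v\pi_v$.

Call $\mathcal S$ *rich* if, for every finite set $\Omega$ of depth-$d$ views, every $\tau\in\Omega$ and all $y,y'\in\mathbb R^q$, some GNN in $\mathcal S$ outputs $y$ on $\tau$ and $y'$ on the rest of $\Omega$.

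**Proposition 3.1.** *There is a rich ReLU architecture with sum aggregation whose size depends only on $c$, $d$ and $q$.*

Every larger hypothesis space is also rich, including the space of all $d$-layer GNNs. From now on, $\mathcal S$ is any rich space.

**Proposition 3.2.** *Weighted problems with equal profiles are equivalent. Conversely, suppose that a problem with training set $T'$ is equivalent to a weighted problem with profile $M$. Then $M=\sum_{v\in T'}\lambda'_v\pi_v$ for some reals $\lambda'_v\ge0$.*

We call the nodes with $\lambda'_v>0$ *active*.

**Example 3.3.** Let the only training node have edges of multiplicities $2g$ and $g$ from a red and a blue leaf. The reduct of grade $g$ in [3] caps both at $g$. This changes the expected red share of a sample from $2/3$ to $1/2$, so no finite grade is exact under sampling.

Ungraded reducts fail for $d\ge2$. Let the training node have two in-neighbors of the same color, each with $c$ red and $c$ blue incoming copies. Their samples sometimes differ, but after merging they always agree. (Randomization is known to take GNNs beyond color refinement [13].)

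### 3.2 Probes

Let $s_l(u)$ be the multiset of input colors in $D_l(u)$. Its law $\mu_u$ does not depend on $l$. Note that $\tau^l(u)$ determines $G(u)$ and $s_1(u),\dots,s_l(u)$.

Let $f(a,b,x)\ge0$ be an integer polynomial of degree at most $D\ge1$, where $x$ is a tuple of variables. Let $z$ be a further variable. The *registers* $g_0,g_1,\dots$ are the following list of polynomials:

- the constants $g_0=1$ and $c$, and the variable $z$;
- all monomials in $a,b,x$ of degree $1,\dots,D$;
- $f$, $az$, $bz$, $f\cdot az$ and $f\cdot bz$.

Each register other than $g_0$ and the variables has a *rule*. The registers $c$ and $f$ are linear combinations of $g_0$ and the monomials. Each of the others is a product of two earlier registers.

Register $i$ has two *register colors*, $i$ and $i'$. For a tuple $\xi=(a,b,x,z)$ over $\mathbb N$, a *probe with parameter $\xi$* is a node that has, for each $i$, an edge of multiplicity $g_i(\xi)$ from a leaf of color $i$ and another from a leaf of color $i'$. Its degree exceeds $c$. We call its law $\mu_u$ a *probe law*.

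Given any law $\mu$ on $c$-element multisets of register colors, draw a multiset and order it at random. Let $\langle i\rangle$ be the probability that it starts with color $i$, and $\langle i,j\rangle$ the probability that it starts with $i,j$. These are linear in $\mu$. The *tests* are the following linear functionals:

- **(T1)** $\langle i\rangle-\langle i'\rangle$, for each register $i$;
- **(T2)** $\langle i,i\rangle-\langle i,i'\rangle+\langle i,0'\rangle$, for each register $i$;
- **(T3)** $\langle i,0'\rangle-\langle j,k'\rangle$, for each rule $g_i=g_jg_k$;
- **(T4)** $\langle i\rangle-\sum_jw_j\langle j\rangle$, for each rule $g_i=\sum_jw_jg_j$.

**Lemma 3.4.** *Let $u$ be a node of any graph, with $\deg u\ge c$, whose in-neighbors all have register colors. All tests vanish on $\mu_u$ if and only if $\mu_u$ is a probe law.*

Test (T2) is where sampling without replacement matters. It fixes the scale of the multiplicities, and so yields equations over the integers.

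Let $\alpha(\mu)$ be the expected share of the two colors of $az$ in a sample. Define $\beta(\mu)$ likewise for $bz$, and let $\gamma(\mu)=1-\alpha(\mu)-\beta(\mu)$ be the remaining share. For $t\in[0,1]$, let $\nu_t$ be the law of $c$ independent draws that give probability $t/2$ to each color of $az$ and $(1-t)/2$ to each color of $bz$. Thus $\alpha(\nu_t)=t$ and $\gamma(\nu_t)=0$.

**Lemma 3.5.**

1. *If $a+b>0$ and $f(ka,kb,\cdot)$ has a zero over $\mathbb N$ for every $k\ge1$, then $\nu_{a/(a+b)}$ is a limit of probe laws.*
2. *If the probe with parameter $(a,b,x,z)$ has $\gamma<1/2$, then $f(a,b,x)=0$, $a+b>0$, and $\big|\frac a{a+b}-\alpha\big|\le\gamma$.*
3. *All tests vanish on $\nu_1$, whether or not $f$ has a zero.*

### 3.3 Absorbing errors

A zero of $f$ gives probe laws close to a known limit. The error depends on the zero, which our reduction does not know. We therefore add a bounded number of training nodes whose weights can absorb any small error.

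Put $E=cd^2$. Let $\Phi(\mu)$ be the vector of all monomials of degree at most $E$ in the entries of $\mu$, including $1$.

**Lemma 3.6.** *From $f$ one can compute probe laws $\theta_0,\dots,\theta_J$ such that $\Phi(\mu)$ lies in the span of the $\Phi(\theta_i)$ for every probe law $\mu$. Here $J$ depends only on $c$, $d$, $D$ and the number of variables, and is polynomial in the last.*

**Lemma 3.7.** *From rational vectors $F_1,\dots,F_r$ and a rational $W>0$ one can compute a rational $\rho>0$ with the following property. If rational vectors $P,P'$ in their span satisfy $\|P-P'\|_\infty\le2\rho$, then*
$$WP+\sum_iF_i=WP'+\sum_i\lambda_iF_i$$
*for some rationals $\lambda_i>0$.*

## 4 Limits of Compression

### 4.1 Three or more layers

Let $d\ge3$, and take three new colors called *root*, *probe* and *marker*. An *$N$-root* is a root-colored node with the following incoming edges. One, of multiplicity $1$, comes from a marker-colored leaf. The others come from probe-colored probes $u$, with multiplicities $m_u$ that sum to $N$. Put
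$$\varphi(m,\mu)=(m,m^2,\dots,m^E)\otimes\Phi(\mu).$$

**Lemma 4.1.** *Let $N>E^2$.*

1. *There is a computable rational polynomial map $\Psi_N$ of degree at most $E$ such that every $N$-root $v$ satisfies $\pi_v=\Psi_N\big(\sum_u\varphi(m_u,\mu_u)\big)$.*
2. *One can compute $N$-roots, called* fillers*, whose laws span the law of every $N$-root. Their number and sizes are bounded independently of $N$ and of the coefficients of $f$.*

Next we need a long list of probes that only an unknown zero of $f$ could shorten. A *pattern* is a finite list of pairs $(m_i,t_i)$, with $m_i$ a positive integer and $t_i\in[0,1]$. We use the convention $0^0=1$.

**Lemma 4.2.** *There is a constant $C_0$ such that, given $R\ge1$, one can compute a rational pattern $X_R$ with between $R$ and $C_0R$ entries and the following properties, where $N=\sum_im_i>E^2$.*

1. *We have $\sum_i\omega_it_i\ne0$ for every nonzero integer vector $\omega$ with $\|\omega\|_\infty\le N$.*
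2. *Some pattern $Y$ with at most $C_0$ entries satisfies*
$$\sum_{(m,t)\in X_R}m^jt^k=\sum_{(m,t)\in Y}m^jt^k\qquad(1\le j\le E,\ 0\le k\le cE).$$

We choose $f$ so that probes can always approach the values $t_i$ of $X_R$, and can approach every value when $n\in U$. The input consists of the fillers and one heavily weighted root that follows $X_R$. If $n\in U$, a root that follows $Y$ can replace it. Otherwise, property 1 forces every $t_i$ to appear in every equivalent problem.

**Theorem 4.3.** *Let $c\ge2$ and $d\ge3$. There are a constant $C$ and an algorithm that, given $n\in\mathbb N$ and $R\ge1$, constructs a weighted problem $\mathcal P_{n,R}$ with at most $C$ colors and $R\le|\mathcal P_{n,R}|\le CR$, such that:*

1. *if $n\in U$, then $\mathcal P_{n,R}$ is equivalent to a weighted problem of size at most $C$;*
2. *if $n\notin U$, then every equivalent problem has at least $R$ nodes.*

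**Corollary 4.4.** *Let $\mathcal A$ be any algorithm that halts on every weighted problem and returns an equivalent problem. There are arbitrarily large $\mathcal P$ with*
$$\mathrm{opt}(\mathcal P)\le C\qquad\text{and}\qquad|\mathcal A(\mathcal P)|\ge|\mathcal P|/C.$$

### 4.2 Two layers

The assumption $d\ge3$ cannot be weakened.

**Proposition 4.5.** *For $d=2$, one can compute from any weighted $\mathcal P$ an equivalent weighted problem of size $(\mathrm{opt}(\mathcal P)+1)^{O(c^2)}$.*

The exponent cannot be brought below two, and the number of training nodes admits no guarantee at all.

**Theorem 4.6.** *Let $c\ge2$ and $d=2$. There are a constant $C$ and an algorithm that, given $n\in\mathbb N$ and $R\ge c$, constructs a weighted problem such that:*

1. *if $n\in U$, some equivalent weighted problem has at most $C$ training nodes and size at most $CR$;*
2. *if $n\notin U$, every equivalent problem has at least $R$ training nodes and size at least $R^2$.*

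**Discussion.** Theorem 4.3 uses the size measure of [3], in which a multiplicity has unit cost. The gap in training nodes in Theorem 4.6 does not depend on this choice. It persists for simple graphs, since the multiple edges in that construction start at leaves, which can be duplicated. If we count bits instead, exhaustive search finds the shortest equivalent weighted problem. The obstacle is then running time.

**Corollary 4.7.** *Let $d=2$ and $\varepsilon>0$. Given a weighted problem and a number $R$, it is NP-hard to distinguish the case that some equivalent weighted problem has an encoding of at most $R^{1+\varepsilon}$ bits from the case that $\mathrm{opt}\ge R^2$.*

## 5 Conclusion and Future Work

Once training samples neighbors in three or more layers, no exact compression algorithm can bound its output in terms of the optimum. This is a worst-case statement with very large constants, and it leaves room for heuristics and approximate compression.

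Two questions remain open. The first is the best computable exponent for two layers, which lies between $2$ and $O(c^2)$. The second concerns sampling with replacement, including fan-out one. There test (T2) no longer fixes a scale, and the equations range over the rationals. The recently announced undecidability of Hilbert's tenth problem over $\mathbb Q$ [12] may apply.

## References

[1] Y. Alimohammadi, L. Ruiz, A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953.

[2] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[3] J. Bollen, J. Steegmans, J. Van den Bussche, S. Vansummeren. Learning graph neural networks using exact compression. arXiv:2304.14793.

[4] Y. Fan et al. Inference-friendly graph compression for graph neural networks. arXiv:2504.13034.

[5] M. Gupta et al. Mirage: Model-agnostic graph distillation for graph classification. ICLR 2024.

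[6] W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NIPS 2017.

[7] H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24, 2011.

[8] Y. Ioannidis, R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM TODS* 20, 1995.

[9] M. Liu et al. Graph condensation via receptive field distribution matching. arXiv:2206.13697.

[10] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[11] C. Morris et al. Weisfeiler and Leman go neural. AAAI 2019.

[12] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

[13] P. A. Papp, K. Martinkus, L. Faber, R. Wattenhofer. DropGNN: Random dropouts increase the expressiveness of graph neural networks. NeurIPS 2021.

[14] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559.

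[15] G. Šourek, F. Železný, O. Kuželka. Lossless compression of structured convolutional models via lifting. arXiv:2007.06567.

[16] E. M. Wright. An easier Waring's problem. *J. London Math. Soc.* 9, 1934.

[17] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[18] B. Zhu, Z. Chen. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437.

[19] $\Sigma^0_1$-completeness of the truncated $\mathbb Z^d$-moment problem. arXiv:2612.27057.

## A Proofs for Section 3

**Proof of Proposition 3.1.** We use the one-hot simulation idea of [11, 17], restricted to a single view $\tau$. The only level-$d$ *part* is $\tau$. The level-$(l-1)$ parts are the first components and the multiset members of the level-$l$ parts. Each level has at most $(c+1)^d$ parts.

The level-$l$ state holds the constant $1$ and an indicator for each level-$l$ part. At level $0$, the indicators are ReLU hat functions, narrow enough to separate the finitely many colors occurring in $\Omega$. This encoder is included in the first layer.

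A view equals a given level-$l$ part exactly when one of the node's own indicators and the sum of the sampled states have prescribed values. The constant coordinate checks the sample size. Equality of integer vectors $w,w_0$ is computed by $\mathrm{ReLU}(1-\|w-w_0\|_1)$. A final affine map sends the indicator of $\tau$ to $y$ or $y'$. ∎

**Proof of Proposition 3.2.** The expected loss of a weighted problem is $\sum_\tau M(\tau)\ell(L(\tau))$, which proves the first claim.

For the converse, let $\Omega$ contain all possible views of training nodes in either problem. Compare the GNN that outputs $y$ on $\tau$ and $0$ on the rest of $\Omega$ with one that outputs $0$ throughout $\Omega$. Equivalence gives
$$M(\tau)\big(\ell(y)-\ell(0)\big)=\sum_{v\in T'}\pi_v(\tau)\big(\mathrm{Loss}'(v,y)-\mathrm{Loss}'(v,0)\big).$$
Choose $y_k$ with $\ell(0)<\ell(y_k)\to\infty$, and put
$$\lambda_v^{(k)}=\frac{\mathrm{Loss}'(v,y_k)-\mathrm{Loss}'(v,0)}{\ell(y_k)-\ell(0)}.$$
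Then $M=\sum_v\lambda_v^{(k)}\pi_v$, so $\sum_v\lambda_v^{(k)}$ is the total mass of $M$. Since $\mathrm{Loss}'\ge0$, we have $\liminf_k\lambda_v^{(k)}\ge0$ for each $v$. The vectors $\lambda^{(k)}$ are therefore bounded, and any limit point is a suitable $\lambda'$. ∎

We will use two consequences.

- **(O1)** Every possible view of an active node is a possible view of an original training node.
- **(O2)** For every real function $h$ on views, the weighted sum of $\mathbb E\,h(\tau^d(v))$ is the same over the active nodes as over the original training nodes. In particular, the total weights agree.

**Proof of Lemma 3.4.** Let $\kappa_i$ count the incoming copies of color $i$, and let $\kappa=\deg u\ge2$. Then
$$\langle i\rangle=\frac{\kappa_i}\kappa,\qquad\langle i,j\rangle=\frac{\kappa_i(\kappa_j-[i=j])}{\kappa(\kappa-1)}.$$
The tests (T1) say that $\kappa_i=\kappa_{i'}$. Given this, the tests (T2) say that $\kappa_i(\kappa_0-1)=0$ for all $i$. Some $\kappa_i$ is positive, so this means $\kappa_0=1$. Given both facts, (T3) and (T4) say that the $\kappa_i$ obey the rules. Hence all tests vanish exactly when $\kappa_i=\kappa_{i'}=g_i(\xi)$ for all $i$, where $\xi$ is read from the variable registers. ∎

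**Proof of Lemma 3.5.** (1) Take the parameter $(ka,kb,x,z)$ with $f(ka,kb,x)=0$, and let $z\to\infty$. Only the registers $z$, $az$ and $bz$ grow, in the ratio $1:ka:kb$. The probe law tends to that of $c$ independent draws with these proportions. Now let $k\to\infty$.

(2) Since $\alpha+\beta>1/2$, we have $z(a+b)>0$. If $f(a,b,x)\ge1$, the registers $f\cdot az$ and $f\cdot bz$ would give $\gamma\ge\alpha+\beta$, which is impossible. Finally, $\alpha=\frac a{a+b}(1-\gamma)$.

(3) Only the two colors of $az$ occur under $\nu_1$. For this register, (T1) equals $\frac12-\frac12$ and (T2) equals $\frac14-\frac14+0$. All terms of the other tests are zero, because no rule squares $az$ and no linear rule involves it. ∎

The next proof uses a consequence of Newton's forward difference formula.

- **(I)** Every value of a polynomial map of total degree at most $e$ on $\mathbb R^k$ is a linear combination of its values at the points $w\in\mathbb N^k$ with $\sum_iw_i\le e$.

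**Proof of Lemma 3.6.** The law $\mu(\xi)$ of a probe is multivariate hypergeometric. Its entries are polynomials of degree at most $c$ in the registers, divided by the positive number $B(\xi)=\binom{2\sum_ig_i(\xi)}c$. Registers have degree at most $D+2$. Hence $B(\xi)^E\Phi(\mu(\xi))$ is a polynomial map of degree at most $cE(D+2)$. Apply (I), and let the $\theta_i$ be the probe laws at the interpolation points. ∎

**Proof of Lemma 3.7.** Choose a basis among the $F_i$. The coordinates of $W(P-P')$ in this basis are computable rational linear functions of $P-P'$. Choose $\rho$ so that their absolute values are at most $1/2$. Add these coordinates to the corresponding unit weights. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** (1) Order each of the root's $d$ draws at random, giving $cd$ positions. Classify the outcomes by which positions hit the marker and which positions hit the same probe. Fix a class that involves $r\le cd$ probes, and assign distinct probes $u_1,\dots,u_r$ to it.

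The probability of this outcome is a constant, depending on $N$ and the class, times a product of falling factorials of the $m_{u_i}$. This product has total degree at most $cd$ and is divisible by each variable $m_{u_i}$.

Given the outcome, $\tau^d(v)$ is a function, determined by the class, of the samples $s_l(u_i)$ with $l<d$. This is because the in-neighbors of probes are leaves. These samples are independent, with laws $\mu_{u_i}$. Hence each entry of $\pi_v$ is a fixed linear combination of sums
$$\sum_{u_1,\dots,u_r\text{ distinct}}\ \prod_{i=1}^r m_{u_i}^{j_i}\,w_i(\mu_{u_i}).$$
Here $j_i\ge1$, $\sum_ij_i\le cd$, and the $w_i$ are monomials whose degrees sum to at most $rd\le E$. Inclusion–exclusion over coincidences among the $u_i$ writes each such sum as a polynomial of degree at most $r$ in the entries of $\sum_u\varphi(m_u,\mu_u)$.

(2) The vectors $(k,\dots,k^E)$ for $1\le k\le E$ form a basis of $\mathbb R^E$. By Lemma 3.6, $\varphi(m,\mu)$ therefore lies in the span $V$ of the $\varphi(k,\theta_i)$ whenever $\mu$ is a probe law.

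Call the coordinate $m\cdot1$ of $\varphi$ its *mass*. The vectors
$$\delta_{ki}=\varphi(k,\theta_i)-k\,\varphi(1,\theta_0)$$
span the vectors of mass zero in $V$.

For each array $w=(w_{ki})$ over $\mathbb N$ with $\sum w_{ki}\le E$, define a filler with the following probes:

- one of multiplicity $N-E^2$ and law $\theta_0$;
- $w_{ki}$ of multiplicity $k$ and law $\theta_i$, for all $k,i$;
- $E^2-\sum k\,w_{ki}$ of multiplicity $1$ and law $\theta_0$.

Its $\varphi$-sum is $P_0+\sum w_{ki}\delta_{ki}$, where $P_0$ is the sum for $w=0$. The $\varphi$-sum of any $N$-root lies in $V$ and has mass $N$, so it has this form for some real array $w$. Apply (I) to $w\mapsto\Psi_N(P_0+\sum w_{ki}\delta_{ki})$. Each filler has at most $E^2+1$ probes, and the number of fillers depends only on $E$ and $J$. ∎

**Proof of Lemma 4.2.** *Step 1: the equations with $k=0$.* We use finite differences, as in the easier Waring problem [16]. For $h\in\mathbb Z$, $1\le j\le E$ and a univariate polynomial $P$, put $o=|h|+1$ and
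$$\Delta_{j,h}(P)=\sum_{i=0}^{j-1}(-1)^{j-1-i}\binom{j-1}i\big(P(o+i+h)-P(o+i)\big).$$
This is a signed sum of $2^j$ evaluations at positive integers. It sends monomials of degree below $j$ to $0$, the monomial of degree $j$ to $j!\,h$, and every monomial to a multiple of $h$.

Let $R'=R\cdot1!\,2!\cdots E!$, and start from the functional $P\mapsto R'P(1)$. For $j=1,\dots,E$, subtract the $\Delta_{j,h_j}$ that makes the value on the monomial of degree $j$ zero. By induction, all values on monomials before step $j$ are multiples of $j!\cdots E!$. Thus $h_j$ is an integer multiple of $(j+1)!\cdots E!$, which maintains the invariant.

The final functional vanishes on the monomials of degrees $1,\dots,E$. Separate its terms by sign. This gives lists $A$ and $B$ of positive integers with equal $j$-th power sums for $1\le j\le E$, where $R'\le|A|\le R'+2^E$ and $|B|\le2^E$.

*Step 2: the equations with $k\ge1$.* Let $H=cE$. Define $F\colon(0,1)^{E\times H}\to\mathbb R^{E\times H}$ by
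$$F(t)_{jk}=\sum_{i=1}^E\sum_{h=1}^Hi^j\,t_{ih}^k.$$
At the point $t^*_{ih}=h/(H+1)$, its Jacobian is the Kronecker product of two invertible scaled Vandermonde matrices. By the inverse function theorem, the image of $F$ contains a closed max-norm ball of some rational radius $2\sigma>0$ around $F(t^*)$. Fix a rational open box around $t^*$ on which $\|F(t)-F(t^*)\|_\infty\le\sigma$. Neither $\sigma$ nor the box depends on $R$.

Choose an integer $K\ge1$ with $\sum_{m\in A}m^j\le\sigma K^j$ for $1\le j\le E$. Let $X_R$ consist of a pair $(m,t_m)$ for each entry $m$ of $A$, and the pairs $(Ki,t_{ih})$. Each entry of $A$ has its own value $t_m\in(0,1)$, and the array $t=(t_{ih})$ lies in the box. Property 1 excludes finitely many hyperplanes, so a search finds rational values that satisfy it. Also $N\ge E!>E^2$.

By the choice of $K$, there is an array $t'$ with
$$F(t')_{jk}=F(t)_{jk}+K^{-j}\sum_{m\in A}m^jt_m^k.$$
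Let $Y$ consist of the pairs $(m,0)$ for $m\in B$ and the pairs $(Ki,t'_{ih})$. The last equation gives property 2 for $k\ge1$, and Step 1 gives it for $k=0$. ∎

**Proof of Theorem 4.3.** *Construction.* Consider the tuples $(n,R,a,b)$ such that $n\in U$, or $a+b>0$ and $a/(a+b)$ is one of the values $t_i$ of $X_R$. They form a recursively enumerable set, so DPRM gives a single nonnegative polynomial for it. Substituting $n$ and $R$ yields $f(a,b,x)$. Its number of variables and a bound on its degree are independent of $n$ and $R$. Hence the numbers of colors and fillers are constant.

Write $X_R=((m_i,t_i))_i$, $N=\sum_im_i$ and $\alpha^*=\sum_im_it_i$. Let $\eta\in(0,1]$ be the least value of $|\sum_i\omega_it_i|$ in Lemma 4.2(1). For a node $v$ whose probe-colored in-neighbors $u$ have probe laws and multiplicities $m_u$ summing to $N$, define
$$Q(v)=\Big(\sum_um_u\alpha(\mu_u)-\alpha^*\Big)^2+\Big(\sum_um_u\gamma(\mu_u)\Big)^2\le2N^2.$$

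Let $F_1,\dots,F_r$ be the laws of the fillers. Choose an integer $W>16rN^2/\eta^2$, and obtain $\rho$ from Lemma 3.7. Put $\pi^*=\Psi_N(\sum_i\varphi(m_i,\nu_{t_i}))$. Search for an $N$-root $v_0$ with multiplicities $m_i$ such that
$$\|\pi_{v_0}-\pi^*\|_\infty\le\rho\qquad\text{and}\qquad Q(v_0)<\eta^2/8.$$
Both conditions compare computable rationals. By Lemma 3.5(1), every $\nu_{t_i}$ is a limit of probe laws, whether or not $n\in U$. By continuity, the search terminates.

The training nodes of $\mathcal P_{n,R}$ are $v_0$, with weight $W$, and the fillers, with weight $1$. Its size is between $R$ and a constant times $R$. The weighted mean of $Q$ over its training nodes is less than $\eta^2/4$.

*The case $n\in U$.* The entries of $\Phi(\nu_t)$ are polynomials in $t$ of degree at most $cE$. By Lemma 4.2(2), the pattern $Y$ has total multiplicity $N$, and
$$\pi^*=\Psi_N\Big(\sum_{(m,t)\in Y}\varphi(m,\nu_t)\Big).$$
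By Lemma 3.5(1), $\nu_t$ is now a limit of probe laws for every rational $t\in[0,1]$, and hence for every real one. So some $N$-root $v_1$ with at most $C_0$ probes satisfies $\|\pi_{v_1}-\pi^*\|_\infty\le\rho$.

Both $\pi_{v_0}$ and $\pi_{v_1}$ lie in the span of the $F_i$. By Lemma 3.7, we can replace $v_0$ by $v_1$ and reweight the fillers without changing the profile. The resulting problem has constant size.

*The case $n\notin U$.* Take any equivalent problem, and let $v$ be an active node in it. We identify a linear functional on laws with the function on samples whose expectation it computes.

(a) *The degree of $v$ is $N+1$.* By (O1), $v$ is root-colored, $\deg v\ge c$, and all its in-neighbors are probe- or marker-colored. No sample contains two markers. As $c\ge2$, at most one incoming copy comes from a marker.

Let $I_l$ indicate that $s_l(v)$ contains a marker. Since $I_1$ and $I_2$ are independent,
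$$\mathbb E\Big[\Big(I_1-\frac c{N+1}\Big)\Big(I_2-\frac c{N+1}\Big)\Big]=\Big(\mathbb EI_1-\frac c{N+1}\Big)^2.$$
This is nonnegative, and it is zero at all original training nodes. By (O2), it is zero at $v$. So $v$ has exactly one marker copy, and the multiplicities $m_u$ of its probe-colored in-neighbors sum to $N$.

(b) *Each $\mu_u$ is a probe law.* Each such $u$ is drawn with positive probability. By (O1), it has degree at least $c$ and its in-neighbors have register colors.

For a test $e$, sum $e(s_1(u))\,e(s_2(u))$ over the probe-colored $u\in D_3(v)$. This is a function of $\tau^d(v)$, because $d\ge3$. Its expectation is
$$\frac c{N+1}\sum_um_u\,e(\mu_u)^2.$$
This is nonnegative, and it is zero at all original training nodes. By (O2), every $e(\mu_u)$ is zero, and Lemma 3.4 applies.

(c) *Some active node has small $Q$.* For $g\in\{\alpha,\gamma\}$ and $l\in\{1,2\}$, let $Z_l^g$ be $(N+1)/c$ times the sum of $g(s_l(u))$ over the probe-colored $u\in D_{l+1}(v)$. This is a function of $\tau^d(v)$ with mean $\sum_um_ug(\mu_u)$.

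The variables $Z_1^g$ and $Z_2^g$ depend on disjoint sets of draws, since $v$ is not probe-colored. Therefore
$$Q(v)=\mathbb E\big[(Z_1^\alpha-\alpha^*)(Z_2^\alpha-\alpha^*)+Z_1^\gamma Z_2^\gamma\big].$$
By (O2), some active node $v$ has $Q(v)<\eta^2/4$.

(d) *This node has at least $R$ in-neighbors.* We have $\sum_um_u\gamma(\mu_u)<\eta/2\le1/2$, so Lemma 3.5(2) applies to each $u$. Let $r_u$ be the ratio $a/(a+b)$ of its parameter. Since $n\notin U$, each $r_u$ is one of the $t_i$. Moreover,
$$\Big|\sum_um_ur_u-\alpha^*\Big|\le\Big|\sum_um_u\alpha(\mu_u)-\alpha^*\Big|+\sum_um_u\gamma(\mu_u)<\eta.$$

The $t_i$ are distinct by Lemma 4.2(1). Let $m_i'$ be the total multiplicity of the nodes $u$ with $r_u=t_i$. Then $|m_i'-m_i|\le N$ and $|\sum_i(m_i'-m_i)t_i|<\eta$. The definition of $\eta$ forces $m_i'=m_i\ge1$ for all $i$. So each of the at least $R$ values $t_i$ is realized by a different node. ∎

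**Proof of Corollary 4.4.** Fix $R>C$. If $|\mathcal A(\mathcal P_{n,R})|<R$ held for all $n\in U$, then testing this inequality would decide $U$. Hence some $n\in U$ has $|\mathcal A(\mathcal P_{n,R})|\ge R\ge|\mathcal P_{n,R}|/C$. This problem has size at least $R$ and optimum at most $C$. ∎

**Proof of Proposition 4.5.** Let $k$ be the number of colors that occur in views in the support of the profile. By Proposition 3.2, they occur in every equivalent problem, so $k\le\mathrm{opt}(\mathcal P)$. Over these colors there are $K_1\le k(k+1)^c$ views of depth one and $K_2\le K_1(K_1+1)^c$ views of depth two.

Create one leaf per color. For each depth-one view, create a node of degree at most $c$, with edges from these leaves, that has this view with probability one.

For a training node $v$, condition on the first-layer draws of all other nodes. Make a copy of $v$ that keeps its color and any self-loop. Redirect the source of every other edge $u\to v$ to the node created for $\tau^1(u)$. The law of the copy is the conditional law of $\tau^2(v)$.

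The profile is thus a computable nonnegative rational combination of laws of such copies. By Carathéodory's theorem for cones, at most $K_2$ copies suffice, and linear algebra finds them and their weights. The total size is at most $k+(c+1)K_1+(K_1+2)K_2$. ∎

**Proof of Theorem 4.6.** *Construction.* By DPRM, take $f(x)\ge0$ of fixed degree, in a fixed number of variables, that has a zero if and only if $n\in U$. Regard it as a polynomial in $(a,b,x)$.

Take $R$ new colors, called *tags*. A *tagged root* is a root-colored node with exactly one incoming copy of each tag and no others. Each of its in-neighbors has degree at least $c$, and has edges only from register-colored leaves.

If these in-neighbors have laws $\mu_1,\dots,\mu_R$, write $\Gamma(\mu_1,\dots,\mu_R)$ for the law of the root. It is a sum, over the $c$-element sets of tags, of terms that are multilinear in the corresponding $\mu_i$. In particular, $\Gamma[\mu]:=\Gamma(\mu,\dots,\mu)$ is a linear function of $\Phi(\mu)$. With $W=J+2$, put
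$$M=W\,\Gamma[\nu_1]+\sum_{i=0}^J\Gamma[\theta_i].$$

Each $\Gamma[\theta_i]$ is the law of a tagged root whose in-neighbors are probes. To realize $\Gamma[\nu_1]$, draw a multiset from $\nu_1$ for each tag. Give the in-neighbor with that tag exactly these $c$ incoming copies. By multilinearity, the average law of the resulting root is $\Gamma[\nu_1]$, provided the draws are $c$-wise independent.

Such draws come from the standard polynomial construction (see [2]). Evaluate a random polynomial of degree below $c$ at $R$ points of the smallest binary field with at least $\max(R,2^c)$ elements, and keep $c$ bits of each value. Taking one training node per outcome gives a weighted problem with profile $M$.

*The case $n\in U$.* By Lemma 3.5(1), $\nu_1$ is a limit of probe laws. Hence $\Phi(\nu_1)$ lies in the span of the $\Phi(\theta_i)$. Lemma 3.7 gives a probe law $\mu$ and rationals $\lambda_i>0$ such that
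$$W\Phi(\nu_1)+\sum_i\Phi(\theta_i)=W\Phi(\mu)+\sum_i\lambda_i\Phi(\theta_i).$$
Thus $M=W\Gamma[\mu]+\sum_i\lambda_i\Gamma[\theta_i]$. This is the profile of $J+2$ tagged roots of total size $O(R)$.

*The case $n\notin U$.* Let $v$ be an active node of an equivalent problem. By (O1), its samples consist of $c$ distinct tags, so it has at most one incoming copy of each tag. Apply the argument of step (a) above to each tag, with $c/R$ in place of $c/(N+1)$. It shows that $v$ has exactly one copy of each.

Let $\mu_{vi}$ be the law of the in-neighbor with tag $i$. By (O1), this node has degree at least $c$ and only register-colored in-neighbors.

Any given tag is in $D_2(v)$ with probability $c/R$, and any two tags are with probability $c(c-1)/(R(R-1))>0$. The view then contains their first-layer samples, which are independent. So (O2), Lemma 3.4 and Lemma 3.5(3) give, for all $i\ne j$ and all tests $e,e'$,
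$$\sum_v\lambda'_v\,\alpha(\mu_{vi})\ge W>\frac12\sum_v\lambda'_v,\qquad\sum_v\lambda'_v\,e(\mu_{vi})\,e'(\mu_{vj})=0.$$

Since $f$ has no zero, every probe law has $\alpha\le1/2$ by Lemma 3.5(2). So for each $i$, some $\mu_{vi}$ is not a probe law. By Lemma 3.4, there is then a test $e_i$ for which the vector $(e_i(\mu_{vi}))_v$, indexed by the active nodes, is nonzero.

These $R$ vectors are pairwise orthogonal for the inner product with weights $\lambda'_v$. Hence there are at least $R$ active nodes. Each has $R$ incoming edges, so the size is at least $R^2$. ∎

**Proof of Corollary 4.7.** Given a 3-CNF formula of length $n$, let $f$ be the sum of the terms $x_i^2(1-x_i)^2$ and one term per clause. The clause term is the square of a product with a factor $1-x_i$ for each positive literal and $x_i$ for each negative literal. Then $f\ge0$ has degree at most $6$, and it has a zero over $\mathbb N$ if and only if the formula is satisfiable.

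Use this $f$ in the preceding proof. The number of registers and $J$ are polynomial in $n$, so the construction takes time polynomial in $n$ and $R$. If the formula is unsatisfiable, then $\mathrm{opt}\ge R^2$.

If it is satisfiable, take the probe whose $x$ is a satisfying assignment, with $b=0$, $a=K$ and $z=K^6$. The register $az$ equals $K^7$, and all others are at most $\max(c,K^6)$. Its law $\mu$ therefore satisfies
$$\|\Phi(\mu)-\Phi(\nu_1)\|_\infty\le\mathrm{poly}(n)/K.$$
By Cramer's rule, Lemma 3.7 holds for the $\Phi(\theta_i)$ with $\rho\ge2^{-\mathrm{poly}(n)}$. So $K$ and the weights $\lambda_i$ need only $\mathrm{poly}(n)$ bits, independently of $R$. The compressed problem has an encoding of $\mathrm{poly}(n)\,R\log R$ bits. This is at most $R^{1+\varepsilon}$ when $R$ is a sufficiently large polynomial in $n$. ∎
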